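\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{step}{Step}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\thl}{\underline{\theta}_d}
\newcommand{\thu}{\overline{\theta}_d}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{On the Sparre Andersen theorem for many particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We run $d$ independent random walks on the line, with symmetric atomless steps, until they are all negative. For $d=1$, the Sparre Andersen theorem says that the law of this time does not depend on the steps. We ask how much it can depend on them when $d$ is large. With no moment or regularity assumption, we determine the logarithm of the survival probability up to absolute constant factors, for all times and all $d$. We then prove that, as $d\to\infty$, the smallest possible survival exponent is equivalent to $d\,2^{-d-1}$ and the largest is equivalent to the Brownian one. For symmetric $\alpha$-stable steps we find the high-dimensional asymptotics of the exponent. They show a transition at the Cauchy law, and the constants are explicit for $\alpha\leq1$.
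\end{abstract}

\maketitle

\section{Introduction and main results}

Take $d\geq1$ independent random walks $S^1,\ldots,S^d$ on the real line, all started from $0$. Throughout the paper, the steps of each walk are i.i.d., with a \emph{symmetric law without atoms}. Different walks may have different step laws. We are interested in the hitting time of the negative orthant,
\begin{equation*}
 \tau_d=\inf\{n\geq1: S^1_n<0,\ldots,S^d_n<0\},
\end{equation*}
and in the lower and upper survival exponents
\begin{equation*}
 \thl=\liminf_{n\to\infty}\frac{-\log\Pb(\tau_d>n)}{\log n},\qquad
 \thu=\limsup_{n\to\infty}\frac{-\log\Pb(\tau_d>n)}{\log n}.
\end{equation*}
For one particle, Sparre Andersen \cite{SA} proved that $\Pb(\tau_1>n)=\binom{2n}{n}4^{-n}$ for every step law, so both exponents equal $\frac12$. For $d$ particles, the probability of being in the orthant at a given time is still independent of the laws: it is $2^{-d}$. Does anything remain of the universality of $\tau_1$? Which particles find the orthant fastest, and which slowest?

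The known results mostly concern Brownian particles. Let $\tau_d^B$ be the corresponding hitting time, and let the starting point $x$ lie outside the closed negative orthant. By \cite{DB,BS}, there is $V_d(x)>0$ such that, as $t\to\infty$,
\begin{equation}\label{eq:BM}
 \Pb_x(\tau^B_d>t)\sim V_d(x)\,t^{-p_d/2}.
\end{equation}
Here $p_d(p_d+d-2)=\lambda_1$ is the principal Dirichlet eigenvalue of the complement of the orthant in $\mathbb S^{d-1}$. Analogues of \eqref{eq:BM} for walks in cones are proved in \cite{DW} under moment assumptions. One has $p_1=1$ and $p_2=\frac23$, and approximations for larger $d$ are discussed in \cite{BK}. Our starting point is the paper of Humbert and Raschel \cite{HR}, who prove that $cd\,2^{-d}\leq\lambda_1\leq Cd^3 2^{-d}$, or equivalently
\begin{equation}\label{eq:HR}
 c\,2^{-d}\leq p_d\leq Cd^2\,2^{-d}.
\end{equation}
They also ask about the regime where time and dimension grow together. For heavy tails, the literature covers isotropic stable processes in cones \cite{BB}, whose coordinates are dependent, and the persistence of products of independent stable processes \cite{Pr}. We know of no work on the range of the exponents $\thl$ and $\thu$.

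Our first result holds for every $n$ and $d$. For $1\leq m\leq n$, let
\begin{equation*}
 D(m,n)=\sum_{i=1}^d\Pb(S^i_mS^i_n<0)
\end{equation*}
be the mean number of particles which are on different sides at times $m$ and $n$. We use it to define a deterministic clock:
\begin{equation*}
 t_1=1,\qquad t_{k+1}=\min\bigl\{n>t_k: D(t_k,n)\geq\tfrac14\bigr\},\qquad K(n)=\#\{k\geq 1:t_k\leq n\}.
\end{equation*}
Since $D(m,2m)=\frac d4$ by symmetry, we have $t_{k+1}\leq2t_k$.

\begin{thm}\label{thm:general}
There are absolute constants $c,C>0$ such that, for all $d,n\geq1$ and all symmetric atomless step laws,
\begin{equation*}
 c\,\frac{K(n)}{2^d}\leq-\log\Pb(\tau_d>n)\leq C\,\frac{K(n)}{2^d}.
\end{equation*}
\end{thm}

This gives a distribution-free estimate, which is our substitute for the Sparre Andersen formula.

\begin{cor}\label{cor:free}
Under the same assumptions, and with absolute constants,
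\begin{equation*}
 c\,\frac{d}{2^d}\log\Bigl(1+\frac nd\Bigr)\leq-\log\Pb(\tau_d>n)\leq C\,\frac{d^2}{2^d}\log\Bigl(1+\frac n{d^2}\Bigr).
\end{equation*}
Up to absolute constant factors, for all $n$ and $d$, Gaussian steps attain the upper bound and symmetric stable steps of index $\frac12$ attain the lower bound.
\end{cor}

The step laws thus matter only through a factor between $d$ and $d^2$. Stable laws sweep out this range.

\begin{thm}\label{thm:stable}
Fix $\alpha\in(0,2]$ and let all the steps be symmetric $\alpha$-stable. There is $\kappa_\alpha\in(0,\infty)$ such that, as $d\to\infty$,
\begin{equation*}
 \thl\sim\thu\sim\frac{\kappa_\alpha}{2^d}\times
 \begin{cases} d&\text{if }\alpha<1,\\ d\log d&\text{if }\alpha=1,\\ d^\alpha&\text{if }\alpha>1.\end{cases}
\end{equation*}
One has $\kappa_\alpha=\frac{\tan(\pi\alpha/2)}{\pi\alpha}$ for $\alpha<1$, and $\kappa_1=\frac2{\pi^2}$. For $\alpha=2$, the exponents are also equivalent to $p_d/2$.
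\end{thm}

In particular, the upper bound in \eqref{eq:HR} has the right order, a fact which we need for our main result. That result identifies both ends of the range, including the constants.

\begin{thm}\label{thm:extremes}
As $d\to\infty$,
\begin{equation*}
 \inf\thl\sim\frac{d}{2^{d+1}}\qquad\text{and}\qquad\sup\thu\sim\frac{p_d}2,
\end{equation*}
where the infimum and the supremum are over all $d$-tuples of symmetric atomless step laws.
\end{thm}

So the exponent studied in \cite{HR} is extremal: to first order in high dimension, no such walks find the orthant faster than Brownian motion. The reason is that, after a quantile transformation, any of our walks looks locally like a walk with \emph{finite variance} started from a uniform point. The variance carried by its small steps is asymptotically at most the Gaussian value (Lemma~\ref{lem:linear}), and a comparison of Dirichlet forms then applies.

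The other end of the range is approached as $\alpha\to0$, and has a simple heuristic description. When the largest step dominates the sum, each sign is resampled at rate $1$ in logarithmic time. The signs then follow the Ehrenfest urn, which enters a given configuration at rate $d\,2^{-d-1}$.

Several of our tools are borrowed. The overall picture is Poisson clumping \cite{Al}. Section~\ref{sec:short} adapts the double sum method of Pickands \cite{Pi}; see \cite{DHJT} for a fixed number of Gaussian processes above a high level. Sign changes in one step of a symmetric walk are known to have probability between $c/n$ and $C/\sqrt n$ \cite{SW}, and the upper bound is closely related to \cite{Pe}. Lemma~\ref{lem:flip}(i) is a version of these bounds. Lemma~\ref{lem:mix} combines the maximal correlation bound of \cite{DKS} with an operator argument used for expanders and Markov chains \cite{AKS,LP}. The variance bound in Lemma~\ref{lem:linear} follows the $2/\pi$ theorem of \cite{KKMO}.

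We leave three questions open. First, Theorem~\ref{thm:extremes} is asymptotic in $d$, and we do not know whether $\thu\leq p_d/2$ for each fixed $d$. Is $\frac13$ the largest exponent for two particles? Second, for $\alpha>1$ we obtain $\kappa_\alpha$ only as a limit, and have no closed formula for it. Finally, one may ask for a version of Theorem~\ref{thm:general} without symmetry. The proof of Lemma~\ref{lem:mix} does not use symmetry, but that of Lemma~\ref{lem:flip} relies on it.

\section{Proof of Theorem~\ref{thm:general}}

The letters $c,C$ denote positive absolute constants which may change from line to line. When dealing with one walk we drop the index $i$ and write $S_n=X_1+\cdots+X_n$. For $1\leq m\leq n$, let $\delta(m,n)=\Pb(S_mS_n<0)$, and let $\chi(m,n)$ be the probability that the sign of $S$ is not constant on $[m,n]$. L\'evy's reflection inequality, applied after time $m$, gives
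\begin{equation}\label{eq:levy}
 \delta(a,b)\leq\chi(m,n)\leq2\delta(m,n)\qquad(m\leq a\leq b\leq n).
\end{equation}
The function $g_n(x)=\E\sgn(S_n+x)=2\Pb(S_n\leq x)-1$ is odd, continuous and nondecreasing, with $|g_n(x)|=\Pb(|S_n|<|x|)$. Hence
\begin{equation}\label{eq:deltag}
 \delta(n,n+h)=\tfrac12\E|g_n(S_h)|.
\end{equation}

For $I\subset[1,\infty)$, let $A_I$ be the event that all $d$ walks are negative at some common integer time in $I$. A single walk is negative somewhere in $[m,n]$ with probability $\frac12(1+\chi(m,n))$, and at both $m$ and $n$ with probability $\frac12(1-\delta(m,n))$. By independence,
\begin{equation}\label{eq:onetwo}
 \Pb(A_{[m,n]})\leq2^{-d}e^{2D(m,n)},\qquad \Pb(A_{\{m\}}\cap A_{\{n\}})\leq2^{-d}e^{-D(m,n)}.
\end{equation}
The events $A_I^c$ are increasing in the steps. The Harris inequality \cite{Ha} therefore shows that, for any $I_1,\ldots,I_r$,
\begin{equation}\label{eq:harris}
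 \Pb\Bigl(\bigcap_{l=1}^rA_{I_l}^c\Bigr)\geq\prod_{l=1}^r\bigl(1-\Pb(A_{I_l})\bigr).
\end{equation}

\subsection{Two preliminary lemmas}
These are proved in Sections~\ref{sec:flip} and~\ref{sec:mix}. The second part of Lemma~\ref{lem:flip} is the key point: at every scale below the current time, signs decorrelate at least diffusively.

\begin{lem}\label{lem:flip}
Let $1\leq m<n$ and $u=1-m/n$.
\begin{enumerate}
\item[(i)] We have $\dfrac u6\leq\dfrac u{2+4u}\leq\delta(m,n)\leq\dfrac{\sqrt u}2$.
\item[(ii)] If $m\leq a<b\leq n\leq2m$, then $\delta(m,n)\geq c\sqrt{\dfrac{n-m}{b-a}}\;\delta(a,b)$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:mix}
Let $\rho\in(0,1)$, and let $I_1,\ldots,I_r$ be finite intervals of positive integers with $\max I_l\leq\rho^2\min I_{l+1}$. Then
\begin{equation*}
 \Pb\Bigl(\bigcap_{l=1}^rA_{I_l}^c\Bigr)\leq\prod_{l=1}^r\bigl(1-(1-\rho)\Pb(A_{I_l})\bigr).
\end{equation*}
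\end{lem}

\subsection{The lower bound}
Let $I_l=[2^l,2^{l+1})\cap[1,n]$, and let $K_l$ be the number of times $t_k$ in $I_l$. Suppose that $t_k,t_{k+j}\in I_l$ with $j\geq1$. Let $[a,b]$ be the shortest of the $j$ intervals between consecutive clock times from $t_k$ to $t_{k+j}$. Summing Lemma~\ref{lem:flip}(ii) over the particles gives
\begin{equation*}
 D(t_k,t_{k+j})\geq c\sqrt j\,D(a,b)\geq \tfrac c4\sqrt j.
\end{equation*}
Let $N_l$ count the $t_k\in I_l$ at which all the walks are negative. Then $\E N_l=K_l2^{-d}$, and by \eqref{eq:onetwo},
\begin{equation*}
 \E N_l^2\leq K_l2^{-d}\Bigl(1+2\sum_{j\geq1}e^{-c\sqrt j}\Bigr).
\end{equation*}
The Cauchy--Schwarz inequality yields $\Pb(A_{I_l})\geq cK_l2^{-d}$. Either the even or the odd indices $l$ carry at least half of $K(n)=\sum_lK_l$. Applying Lemma~\ref{lem:mix} to these indices, with $\rho^2=\frac12$, we obtain $-\log\Pb(\tau_d>n)\geq cK(n)2^{-d}$.

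\subsection{The upper bound}
The intervals $[t_k,t_{k+1}-1]$, $k\leq K(n)$, cover $\{1,\ldots,n\}$, and $D(t_k,t_{k+1}-1)<\frac14$. By \eqref{eq:onetwo} and \eqref{eq:harris},
\begin{equation*}
 \Pb(\tau_d>n)\geq\bigl(1-\sqrt e\,2^{-d}\bigr)^{K(n)}.
\end{equation*}
Since $\sqrt e<2$, this completes the proof of Theorem~\ref{thm:general}.

\subsection{Proof of Corollary~\ref{cor:free}}
Put $t_0=0$. Lemma~\ref{lem:flip}(i), together with $1\leq t_{k+1}-t_k\leq t_k$ for $k\geq1$, gives for all $k\geq0$
\begin{equation*}
 c\,(1+t_k/d^2)\leq t_{k+1}-t_k\leq C\,(1+t_k/d).
\end{equation*}
By induction, $1+t_k/d^2\geq(1+c/d^2)^k$ and $1+t_k/d\leq(1+C/d)^k$. As $t_{K(n)}\leq n<t_{K(n)+1}$ and $K(n)\geq1$, we get
\begin{equation*}
 c\,d\log(1+n/d)\leq K(n)\leq C\,d^2\log(1+n/d^2).
\end{equation*}
For stable steps of index $2$, respectively $\frac12$, the direct computation \eqref{eq:asympdelta} below shows that $\delta(m,n)$ has order $\sqrt u$, respectively $u$, uniformly in $m<n$. Then $t_{k+1}-t_k$ has order $1+t_k/d^2$, respectively $1+t_k/d$, and the same induction gives the matching bounds.

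\subsection{Proof of Lemma~\ref{lem:flip}}\label{sec:flip}
Let $F$ be a centered, square integrable, symmetric function of $N$ i.i.d.\ variables or vectors $X_1,\ldots,X_N$. In its Efron--Stein decomposition $F=\sum_{J\neq\emptyset}F_J$ \cite{ES}, the terms are orthogonal and $\|F_J\|_2$ depends only on $|J|$. Conditioning on $X_1,\ldots,X_h$ keeps exactly the terms with $J\subset\{1,\ldots,h\}$. Since $\binom hj/\binom Nj\leq(h/N)^j$, we have
\begin{align}
 \bigl\|\E[F\,|\,X_1,\ldots,X_h]\bigr\|_2&\leq\sqrt{h/N}\,\|F\|_2,\label{eq:ES1}\\
 \Bigl\|\E[F\,|\,X_1,\ldots,X_h]-\sum_{j=1}^h\E[F\,|\,X_j]\Bigr\|_2&\leq(h/N)\,\|F\|_2.\label{eq:ES2}
\end{align}
Inequality \eqref{eq:ES1} is the bound of \cite{DKS}. We record two consequences.

First, applying it to the centered version of $\sgn(S_{n+h}+x)$ gives $\Var g_n(x+S_h)\leq h/(n+h)$. The number $g_n(x)$ is a median of $g_n(x+S_h)$, and a median minimizes the mean absolute deviation. So for all $x$,
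\begin{equation}\label{eq:sup}
 |g_{n+h}(x)-g_n(x)|\leq\E|g_n(x+S_h)-g_n(x)|\leq\sqrt{\frac h{n+h}}.
\end{equation}
Second, for $m\leq n$ take $F=\E[\sgn S_{n+h}-\sgn S_{m+h}\,|\,X_1,\ldots,X_{m+h}]$. This gives
\begin{equation}\label{eq:shift}
 \|g_n(S_h)-g_m(S_h)\|_2^2\leq\frac{4h}m\,\delta(m+h,n+h).
\end{equation}

\medskip

We prove (i). The upper bound follows from \eqref{eq:deltag} and \eqref{eq:sup} with $x=0$. For the lower bound, put $h=n-m$. Split the first $n$ steps into $\lfloor n/h\rfloor$ blocks of length $h$ and at most one shorter block, with sums $V_1,V_2,\ldots$ Given the $|V_l|$, the variable $\sgn S_n$ is an odd function of the independent uniform signs of the $V_l$, so it has variance $1$. Reversing the sign of $V_l$ changes it exactly when $|V_l|>|S_n-V_l|$. The Poincar\'e inequality on the discrete cube therefore gives
\begin{equation*}
 1\leq\sum_l\Pb(|V_l|>|S_n-V_l|).
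\end{equation*}
Each full block contributes $2\delta(m,n)$, and the shorter one at most $4\delta(m,n)$ by \eqref{eq:levy}. Thus $1\leq(2/u+4)\delta(m,n)$.

\medskip

For (ii), we first note that if $m'$ is even, then
\begin{equation}\label{eq:doubling}
 g_{m'}(yx)\leq(2y+3)\,g_{m'}(x)\qquad(x>0,\ y\geq0).
\end{equation}
This is a crude form of the theorem of \cite{AY}. Indeed, $S_{m'}$ is distributed as the difference of two independent copies of $S_{m'/2}$. With $q_l=\Pb(lx\leq S_{m'/2}<(l+1)x)$, we get $g_{m'}(x)\geq\sum_lq_l^2$ and
\begin{equation*}
 g_{m'}(yx)\leq\sum_{|l-l'|\leq y+1}q_lq_{l'}\leq(2y+3)\sum_lq_l^2.
\end{equation*}

Now let $h=b-a$. By \eqref{eq:levy} we may assume that $n-m\geq2h$. Choose $m'\in\{m,m+1\}$ even, and set
\begin{equation*}
 j=\Bigl\lfloor\frac{n-m'}h\Bigr\rfloor\geq\frac{n-m}{2h},\qquad a'=m'+(j-1)h.
\end{equation*}
Let $V_1,\ldots,V_j$ be independent copies of $S_h$, and put $W=\sum_lV_l$ and $w=(\sum_lV_l^2)^{1/2}$. Write $\E'$ for the expectation given all the $|V_l|$. We have $\E'W^2=w^2$ and $\E'W^4\leq3w^4$. By \eqref{eq:doubling} and the Paley--Zygmund inequality,
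\begin{equation*}
 \bigl(\E'g_{m'}(W)^2\bigr)^{1/2}\leq7g_{m'}(w/2),\qquad \E'|g_{m'}(W)|\geq\tfrac3{16}\,g_{m'}(w/2).
\end{equation*}
Moreover, $\E[g_{m'}(W)\,|\,V_l]=g_{a'}(V_l)$. Using \eqref{eq:deltag}, the Cauchy--Schwarz inequality under $\E'$, and \eqref{eq:levy}, we obtain
\begin{equation*}
 2j\,\delta(a',a'+h)=\E\Bigl[g_{m'}(W)\sum_{l=1}^j\sgn V_l\Bigr]\leq C\sqrt j\,\E|g_{m'}(W)|\leq C\sqrt j\,\delta(m,n).
\end{equation*}
It remains to move from $a'$ to $a$. By \eqref{eq:levy}, \eqref{eq:deltag} and \eqref{eq:shift},
\begin{equation*}
 \sqrt j\,\bigl|\delta(a,a+h)-\delta(a',a'+h)\bigr|\leq\sqrt{\frac{2jh}m\,\delta(m,n)}\leq5\,\delta(m,n),
\end{equation*}
because $jh/m\leq2u\leq12\delta(m,n)$ by (i). Hence $\sqrt j\,\delta(a,b)\leq C\delta(m,n)$, which proves (ii).

\subsection{Proof of Lemma~\ref{lem:mix}}\label{sec:mix}
We work in $L^2(\Pb)$ and write $\mathbf S=(S^1,\ldots,S^d)$. Let $\Pi$ be the projection onto constants, $E_l$ the conditional expectation given $(\mathbf S_k)_{k\in I_l}$, and $M_l$ the multiplication by the indicator of $A_{I_l}^c$. By the Markov property, the probability to be bounded is
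\begin{equation*}
 \bigl\langle1,M_1(E_1E_2)M_2(E_2E_3)\cdots(E_{r-1}E_r)M_r1\bigr\rangle.
\end{equation*}
If $v$ is a centered function of $(\mathbf S_k)_{k\in I_{l+1}}$, its conditional expectation given the first $N=\min I_{l+1}$ steps is a function of $\mathbf S_N$, so \eqref{eq:ES1} applies to it. Thus $E_lE_{l+1}$ fixes the constants and acts on the centered functions with norm at most $\rho$.

It follows that $E_lE_{l+1}=\Lambda T_l\Lambda$, where $\Lambda=\Pi+\sqrt\rho\,(1-\Pi)$ and $\|T_l\|\leq1$. As $\Lambda1=1$, our probability is at most $\prod_l\|\Lambda M_l\Lambda\|$. Finally,
\begin{equation*}
 \|\Lambda M_l\Lambda\|=\|M_l\Lambda^2M_l\|=\|\rho M_l+(1-\rho)M_l\Pi M_l\|\leq\rho+(1-\rho)\Pb(A_{I_l}^c),
\end{equation*}
and the lemma follows.

\section{Proof of Theorem~\ref{thm:stable}}

\subsection{A preliminary lemma}
The following holds for all our step laws, and will be used again in Section~\ref{sec:extremes}.

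\begin{lem}\label{lem:window}
Let $\pi^-(L)$ and $\pi^+(L)$ be the lower and upper limits of $\Pb(A_{[n,e^Ln]})$ as $n\to\infty$. For all $L,G>0$,
\begin{equation*}
 (1-e^{-G/2})\,\frac{\pi^-(L)}{L+G}\leq\thl\leq\thu\leq\frac{-\log(1-\pi^+(L))}L.
\end{equation*}
\end{lem}

\begin{proof}
Use the intervals $[n_l,e^Ln_l]$ with $n_1=1$. For the lower bound, take $n_{l+1}=\lceil e^{L+G}n_l\rceil$ and apply Lemma~\ref{lem:mix}. For the upper bound, take $n_{l+1}=\lfloor e^Ln_l\rfloor+1$ and apply \eqref{eq:harris}, in which every factor is positive.
\end{proof}

\subsection{Reduction to short windows}\label{sec:short}
Let $Z^1,\ldots,Z^d$ be independent copies of the L\'evy process $Z$ with $\E e^{i\xi Z(t)}=e^{-t|\xi|^\alpha}$. Signs are unaffected by scaling, so we may assume that $S^i_n=Z^i(n)$. The process $e^{-t/\alpha}Z(e^t)$ is stationary, and in this section all windows are measured in its logarithmic time $t$. Set
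\begin{equation*}
 H(t)=\Pb\bigl(\exists s\in[0,t]: Z^1(e^s)<0,\ldots,Z^d(e^s)<0\bigr).
\end{equation*}
Let $\delta(t)=\Pb(Z(1)Z(e^t)<0)$, and let $\chi(t)$ be the probability that $Z$ changes sign on $[1,e^t]$. Again $\chi\leq2\delta$. If $Z'$ is an independent copy of $Z$, then
\begin{equation}\label{eq:stabledelta}
\begin{aligned}
 \delta(t)&=\Pb\bigl((e^t-1)^{1/\alpha}Z'(1)>|Z(1)|\bigr),\\
 \chi(t)&=\Pb\bigl((e^t-1)^{1/\alpha}\textstyle\sup_{[0,1]}Z'>|Z(1)|\bigr).
\end{aligned}
\end{equation}
So $\delta$ is continuous and strictly increasing, and we can define $\eta=\eta_d$ by $d\,\delta(\eta)=\frac14$. Lemma~\ref{lem:flip}(i) gives $c/d^2\leq\eta\leq C/d$.

The orthant is open, and the paths are right-continuous and almost surely continuous at any fixed time. By scaling, $\Pb(A_{[x,e^Lx]})\to H(L)$ as $x\to\infty$. As in \eqref{eq:onetwo}, we have $H(\eta)\leq\sqrt e\,2^{-d}$, so $H(d)\leq Cd^32^{-d}$ by subadditivity. Lemma~\ref{lem:window} with $L=d$ and $G=\sqrt d$ now shows that
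\begin{equation}\label{eq:thetaH}
 \thl\sim\thu\sim H(d)/d.
\end{equation}

For $\alpha=2$ we also have
\begin{equation}\label{eq:pH}
 p_d/2\sim H(d)/d.
\end{equation}
To see this, note that $1-H(t)$ is the standard Gaussian average in $x$ of $\Pb_x(\tau_d^B>e^t-1)$. By monotonicity, scaling and \eqref{eq:BM},
\begin{equation*}
 \Pb_x(\tau_d^B>s)\leq\Pb_{(1,\ldots,1)}(\tau_d^B>s/|x|^2)\leq C_d\,|x|^{p_d}s^{-p_d/2}.
\end{equation*}
Dominated convergence then gives $-t^{-1}\log(1-H(t))\to p_d/2$. On the other hand, \eqref{eq:harris} and Lemma~\ref{lem:mix} give in the limit
\begin{equation*}
 1-H(rL)\geq(1-H(L))^r,\qquad 1-H(r(L+G))\leq\bigl(1-(1-e^{-G/2})H(L)\bigr)^r.
\end{equation*}
So $p_d/2$ obeys the bounds of Lemma~\ref{lem:window}, and \eqref{eq:pH} follows.

\medskip

We next claim that for every $\alpha$, all $d\geq2$ and all $0<t\leq1$,
\begin{equation}\label{eq:linear}
 \frac{t}{d+1}\,H(d)\leq H(t)\leq\frac t{d-1}\,H(d)+\frac C{2^d}.
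\end{equation}
The first inequality is subadditivity. For the second, consider the windows $[-(k+1)\eta,-k\eta]$ and $[l\eta,(l+1)\eta]$, where $k,l\geq0$. If a particle is negative somewhere in each, then either it is negative at both inner endpoints, or it is positive at one of them and changes sign in that window. This has probability at most $\frac12(1-\delta((k+l)\eta))+\chi(\eta)$. Since $2d\chi(\eta)\leq1$, the orthant is visited in both windows with probability at most
\begin{equation*}
 2^{-d}\exp\bigl(1-d\,\delta((k+l)\eta)\bigr).
\end{equation*}
By Lemma~\ref{lem:flip}, $d\,\delta(j\eta)\geq c\sqrt j$ when $j\eta\leq\frac12$, and $d\,\delta(j\eta)\geq cd$ otherwise. We sum over the at most $Cd^6$ pairs $k,l\leq d/\eta$. The probability of visiting the orthant in both $[-d,0]$ and $[0,d]$ is then at most $C2^{-d}$. By stationarity,
\begin{equation*}
 H(t+t')\geq H(t)+H(t')-C2^{-d}\qquad(0\leq t,t'\leq d).
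\end{equation*}
Iterating gives $H(d)\geq\lfloor d/t\rfloor(H(t)-C2^{-d})$, which proves \eqref{eq:linear}.

\subsection{The three regimes}
For $\alpha<2$, both $\Pb(Z(1)>x)$ and $\Pb(\sup_{[0,1]}Z>x)$ are equivalent to $\pi^{-1}\Gamma(\alpha)\sin(\pi\alpha/2)\,x^{-\alpha}$ as $x\to\infty$; see \cite[Ch.~VIII]{Be} for the equivalence of the two tails. The density of $Z(1)$ is bounded, continuous and positive, and equals $1/\pi$ at $0$ when $\alpha=1$. For $\alpha<1$, Parseval's formula gives
\begin{equation*}
 \E|Z(1)|^{-\alpha}=\frac{\int_0^\infty\xi^{\alpha-1}e^{-\xi^\alpha}d\xi}{\Gamma(\alpha)\cos(\pi\alpha/2)}=\frac1{\alpha\Gamma(\alpha)\cos(\pi\alpha/2)}.
\end{equation*}
Conditioning on $Z(1)$ in \eqref{eq:stabledelta}, we find that as $t\to0$,
\begin{equation}\label{eq:asympdelta}
 \begin{cases}
 \delta(t)\sim\chi(t)\sim\frac{\tan(\pi\alpha/2)}{\pi\alpha}\,t&\text{if }\alpha<1,\\[2pt]
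 \delta(t)\sim\chi(t)\sim\frac2{\pi^2}\,t\log\frac1t&\text{if }\alpha=1,\\[2pt]
 \delta(t)\sim b_\alpha t^{1/\alpha},\quad\chi(t)\sim b'_\alpha t^{1/\alpha}&\text{if }\alpha>1,
 \end{cases}
\end{equation}
with $b_\alpha,b_\alpha'\in(0,\infty)$. Hence, for fixed $T>0$, the quantity $d\,\chi(T\eta_d)$ has a finite limit $\nu(T)$ as $d\to\infty$, and $\nu(T)=T/4$ if $\alpha\leq1$.

Take $k$ independent particles, each conditioned to change sign in the window $[0,t]$. Let $q_k(t)$ be the probability that they are simultaneously negative at some time in it, with $q_0(t)=1$. Splitting according to the set of particles that change sign,
\begin{equation}\label{eq:binomial}
 2^dH(t)=\sum_{k=0}^d\binom dk(1-\chi(t))^{d-k}(2\chi(t))^kq_k(t).
\end{equation}
We show that $q_k(t)$ has a limit $q_k$ as $t\to0$.

Let $\alpha>1$. Up to a deterministic time change, the signs in the window are those of $x+Z'(s)$, $s\in[0,1]$, where $x=(e^t-1)^{-1/\alpha}Z(1)$. Under the product of Lebesgue measure and the law of $Z'$, the event of a sign change has finite mass $2\E\sup_{[0,1]}Z'$. By dominated convergence, the conditional law of $(x,Z')$ converges in total variation to the normalized restriction of this product measure to that event. So $q_k(t)$ converges.

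Let $\alpha\leq1$. Points are then polar, so the particle is never at $0$ in the window. If it changes side and later returns to its initial side, it ends there with conditional probability at least $\frac12$, by symmetry and the strong Markov property. Two or more changes thus have probability at most $2(\chi(t)-\delta(t))=o(\chi(t))$. Given that there is exactly one change, its time has no atom, and its direction is uniform and independent of that time. Now $k$ such particles are simultaneously negative at some time if and only if all the downward changes precede all the upward ones. Therefore $q_k=(k+1)2^{-k}$.

In all cases, dominated convergence in \eqref{eq:binomial} gives
\begin{equation*}
 \lim_{d\to\infty}2^dH(T\eta_d)=\mathcal H(T):=e^{-\nu(T)}\sum_{k\geq0}\frac{(2\nu(T))^k}{k!}\,q_k.
\end{equation*}
By \eqref{eq:linear}, the lower and upper limits of $2^d\eta_dH(d)/d$ lie in the interval $[(\mathcal H(T)-C)/T,\mathcal H(T)/T]$. As $T$ is arbitrary, this sequence converges to the finite limit $\lim_{T\to\infty}\mathcal H(T)/T$.

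The limit is positive. Indeed, $t_{k+1}=\lceil e^{\eta_d}t_k\rceil$, so $K(n)\sim\eta_d^{-1}\log n$, and Theorem~\ref{thm:general} gives $\thl\geq c2^{-d}/\eta_d$. For $\alpha\leq1$ we have $\mathcal H(T)=1+T/4$, and the limit is $\frac14$. Theorem~\ref{thm:stable} now follows from \eqref{eq:thetaH} and \eqref{eq:pH}, upon solving $d\,\delta(\eta_d)=\frac14$ with \eqref{eq:asympdelta}.

\section{Proof of Theorem~\ref{thm:extremes}}\label{sec:extremes}

We shall prove that, uniformly in the step laws, as $d\to\infty$,
\begin{equation}\label{eq:goal}
 (1-o(1))\frac d{2^{d+1}}\leq\thl\leq\thu\leq(1+o(1))\frac{p_d}2.
\end{equation}
This is enough. By Theorem~\ref{thm:stable}, the right-hand side is asymptotically attained for $\alpha=2$, and the left-hand side is sharp because $\kappa_\alpha\to\frac12$ as $\alpha\to0$.

\subsection{A preliminary lemma}
The upper bound rests on the following statement about a single walk, proved in Section~\ref{sec:linear}. Note that $U=g_n(S_n)$ is uniform on $[-1,1]$ and independent of the steps after time $n$.

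\begin{lem}\label{lem:linear}
Let $1\leq h\leq n$ and $\epsilon\in(0,1]$, and put
\begin{equation*}
 Y_j=g_n(X_{n+j})\,\mathbf 1_{\{|g_n(X_{n+j})|\leq\epsilon\}}.
\end{equation*}
There is a random variable $R\geq0$, depending only on $X_{n+1},\ldots,X_{n+h}$, such that for all $0\leq k\leq h$,
\begin{equation*}
 S_{n+k}<0\quad\Longrightarrow\quad U+Y_1+\cdots+Y_k\leq R.
\end{equation*}
Moreover,
\begin{equation*}
 \E R\leq C\Bigl(\frac hn\Bigr)^{5/8}+\frac h{n\epsilon}\qquad\text{and}\qquad n\,\E Y_1^2\leq\frac2\pi+C\epsilon.
\end{equation*}
\end{lem}

\subsection{The lower bound}
Put $b=\lceil d^{1/8}\rceil$, $r=b^{20}$ and $M=db^{24}$. Consider the times
\begin{equation*}
 s_k=\bigl\lfloor n\exp(kb^{-24})\bigr\rfloor,\qquad -r\leq k\leq M,
\end{equation*}
where $n$ is large enough in terms of $d$. For $1\leq k\leq M$, let $F_k$ be the event that all the walks are negative at $s_k$, and at least one of them is positive at all the times $s_{k-r},\ldots,s_{k-1}$.

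Let $w_{i,k}$ be the probability that $S^i$ has one sign at all of $s_{k-r},\ldots,s_{k-1}$ and the other sign at $s_k$, and let $w_k=\sum_iw_{i,k}$. Lemma~\ref{lem:flip}(i) gives $w_k\leq D(s_{k-1},s_k)\leq db^{-12}\leq d^{-1/2}$. By symmetry and independence,
\begin{equation*}
 \Pb(F_k)=2^{-d}\Bigl(1-\prod_{i=1}^d(1-w_{i,k})\Bigr)\geq2^{-d}(1-e^{-w_k})\geq2^{-d}(1-d^{-1/2})\,w_k.
\end{equation*}

Split $\{1,\ldots,M\}$ into $db$ blocks of the form $(l,l+b^{23}]$. Suppose that $S^i$ has constant sign on $[s_{l-r},s_l]$ and the opposite sign at $s_{l+b^{23}}$. Then the event defining $w_{i,k}$ occurs at the first $k>l$ for which $S^i_{s_k}$ has that opposite sign. By \eqref{eq:levy} and Lemma~\ref{lem:flip}(i), applied to $S^i$,
\begin{equation*}
 \sum_{l<k\leq l+b^{23}}w_{i,k}\geq\delta(s_l,s_{l+b^{23}})-2\delta(s_{l-r},s_l)\geq\frac1{2b}-\frac C{b^2}.
\end{equation*}
Summing over the blocks and the particles, we get $\sum_k\Pb(F_k)\geq(1-o(1))\,d^22^{-d-1}$.

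The events $F_k$ and $F_{k'}$ are disjoint when $0<k'-k\leq r$. When $k'-k>r$, we have $D(s_k,s_{k'})\geq cdb^{-4}\geq c\sqrt d$. So \eqref{eq:onetwo} gives
\begin{equation*}
 \sum_{k<k'}\Pb(F_k\cap F_{k'})\leq M^2e^{-c\sqrt d}\,2^{-d}=o(2^{-d}).
\end{equation*}
By the Bonferroni inequality, $\pi^-(d)\geq(1-o(1))\,d^22^{-d-1}$. Lemma~\ref{lem:window} with $L=d$ and $G=\sqrt d$ yields the lower bound in \eqref{eq:goal}.

\subsection{The upper bound}
Fix $T\geq1$. For $n\geq d^2$ and $d$ large, set
\begin{equation*}
 s=T/d^2,\qquad m=sn,\qquad h=\lceil Tm\rceil\leq2T^2n/d^2\leq n.
\end{equation*}
The symbols $O$ and $o$ refer to $d\to\infty$ with $T$ fixed, and are uniform in $n$ and in the step laws. Let $\varphi$ be the standard Gaussian density, $a=d^{-1/4}$ and $\ell=1/(2\varphi(a))$. The uniform law on $[-\ell,\ell]$ has density $\varphi(a)$, and $\ell^2\to\pi/2$.

We attach a Markov chain to each particle. Apply Lemma~\ref{lem:linear} with $\epsilon=d^{-1/2}$ and put $\xi_j=\ell Y_j$. These variables are i.i.d.\ and symmetric, and
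\begin{equation}\label{eq:xi}
 n\,\E\xi_1^2\leq1+o(1),\qquad\E R=O(d^{-5/4}).
\end{equation}
Let $x_0\in[-\ell,\ell)$ be congruent to $\ell(U-R)$ modulo $2\ell$. Then $x_0$ is uniform and independent of the $\xi_j$. Define $x_k=x_{k-1}+\xi_k$ if both $x_{k-1}$ and $x_{k-1}+\xi_k$ belong to $[-a,a]$. Otherwise the move is refused and $x_k=x_{k-1}$. This chain is stationary and reversible. The $d$ chains are independent, and we let $\sigma$ be the first time $k\geq0$ at which they are all nonpositive.

\begin{step}\label{step:couple}
We have $\Pb(A_{[n,n+h]})\leq\Pb(\sigma\leq h)+o(2^{-d})$.
\end{step}

\begin{proof}
Call a particle good if $x_0=\ell(U-R)$ and $|\xi_1+\cdots+\xi_k|\leq a/4$ for all $k\leq h$. By Kolmogorov's inequality and \eqref{eq:xi}, it fails to be good with probability at most
\begin{equation*}
 \tfrac12\E R+16a^{-2}h\,\E\xi_1^2=O(d^{-5/4}).
\end{equation*}

For a good particle and $k\leq h$, we claim that $S_{n+k}<0$ implies $x_k\leq0$. Indeed, Lemma~\ref{lem:linear} gives $x_0+\xi_1+\cdots+\xi_k\leq0$, so $x_0\leq a/4$. If $x_0\geq-a/2$, no move is refused and the claim follows. If $x_0<-a/2$, the chain cannot become positive by time $h$. Otherwise, consider its first positive value and its last value below $-a/2$ before that. No move between them is refused, since $|\xi_j|\leq a/2$. The partial sums of the $\xi_j$ would then vary by more than $a/2$, which is impossible.

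Thus on $A_{[n,n+h]}\cap\{\sigma>h\}$, some particle is not good, and each of the others is negative somewhere in $[n,n+h]$. Since $D(n,n+h)\leq T$ by Lemma~\ref{lem:flip}(i), this has probability at most $d\cdot O(d^{-5/4})\cdot2^{1-d}e^{2T}=o(2^{-d})$.
\end{proof}

\begin{step}\label{step:form}
Let $\zeta$ be independent of the chains, with $\Pb(\zeta\geq k)=z^k$ for $k\geq0$, where $z=m/(m+1)$. Then
\begin{equation*}
 \Pb(\sigma\leq\zeta)\leq(1+o(1))\Bigl(\frac{sp_d}2+\frac C{2^d}\Bigr).
\end{equation*}
\end{step}

\begin{proof}
Let $P_i$ be the transition operator of the $i$th chain, acting on the $i$th variable, and let $P=P_1\cdots P_d$. These are commuting self-adjoint contractions on $L^2$ of the uniform law on $[-\ell,\ell]^d$. Define the scalar product
\begin{equation*}
 Q(F,F')=\langle F,F'\rangle+m\langle F,(1-P)F'\rangle.
\end{equation*}
The function $v(x)=\E_xz^\sigma$ equals $1$ on $\mathcal O=[-\ell,0]^d$, and $v+m(1-P)v=0$ outside $\mathcal O$. Therefore $Q(F,v)=Q(1,v)=\Pb(\sigma\leq\zeta)$ for every $F$ equal to $1$ almost everywhere on $\mathcal O$, and in particular for $F=v$. We apply the Cauchy--Schwarz inequality for $Q$, and then the inequality $1-\prod y_i\leq\sum(1-y_i)$, valid for $y_i\in[-1,1]$. Every such $F$ thus satisfies
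\begin{equation}\label{eq:variational}
 \Pb(\sigma\leq\zeta)\leq Q(F,F)\leq\|F\|_2^2+m\sum_{i=1}^d\langle F,(1-P_i)F\rangle.
\end{equation}

We build $F$ from the Brownian problem. Let $\gamma$ be the standard Gaussian measure on $\R^d$. The Ornstein--Uhlenbeck process $e^{-t/2}B(e^t)$ has Dirichlet form $\frac12\int|\nabla f|^2d\gamma$. Let $f(x)$ be the probability that this process, started from $x$, hits the open negative orthant before an independent exponential time $\zeta'$ of mean $s$.

This function is an equilibrium potential \cite[Secs.~2.1 and~4.2]{FOT}. It belongs to $H^1(\gamma)$ and equals $1$ on the orthant. For the scalar product associated with $\int(f^2+\frac s2|\nabla f|^2)d\gamma$, it is orthogonal to every function in $H^1(\gamma)$ vanishing on the orthant. Orthogonality to $1-f$ gives
\begin{equation}\label{eq:OU}
 \int\Bigl(f^2+\frac s2|\nabla f|^2\Bigr)d\gamma=\int f\,d\gamma=\E H(\zeta')\leq(1+o(1))\Bigl(\frac{sp_d}2+\frac C{2^d}\Bigr).
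\end{equation}
Here $H$ is taken with $\alpha=2$. The last inequality uses \eqref{eq:pH}, \eqref{eq:linear} and $\Pb(\zeta'>1)=e^{-d^2/T}=o(2^{-d})$.

Since $\varphi\geq\varphi(a)$ on $[-a,a]$, there is a sign-preserving measurable map $\psi:[-\ell,\ell]\to\R$ which is the identity on $[-a,a]$ and sends the uniform law to the Gaussian one. Indeed, it suffices to transport the mass of $(a,\ell]$ onto $(\varphi-\varphi(a)\mathbf 1_{(0,a]})\,dx$ on $(0,\infty)$, and to do the same on the negative side.

Take $F(x)=f(\psi(x_1),\ldots,\psi(x_d))$. Then $F=1$ almost everywhere on $\mathcal O$, and $\|F\|_2^2=\int f^2d\gamma$. For an absolutely continuous function $\phi$ of one variable and $\xi\in\R$, the Cauchy--Schwarz inequality gives
\begin{equation*}
 \int_{\{|y|\leq a,\ |y+\xi|\leq a\}}\bigl(\phi(y+\xi)-\phi(y)\bigr)^2\varphi(a)\,dy\leq\xi^2\int_{-a}^a\phi'(y)^2\varphi(y)\,dy.
\end{equation*}
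Apply this to $f$ in its $i$th variable, and integrate over the step and the other variables. By \eqref{eq:xi},
\begin{equation*}
 m\langle F,(1-P_i)F\rangle\leq(1+o(1))\,\frac s2\int(\partial_if)^2d\gamma.
\end{equation*}
Step~\ref{step:form} now follows from \eqref{eq:variational} and \eqref{eq:OU}.
\end{proof}

\begin{step}
Conclusion.
\end{step}

\begin{proof}
By stationarity, $\Pb(\sigma=k)$ is nonincreasing in $k$. Hence $\Pb(\sigma\leq k)\geq h^{-1}\min(k,h)\,\Pb(\sigma\leq h)$ for all $k\geq0$. Since $\E\min(\zeta,h)=m(1-z^h)$, we get
\begin{equation*}
 \Pb(\sigma\leq h)\leq\frac h{m(1-z^h)}\,\Pb(\sigma\leq\zeta).
\end{equation*}
The prefactor tends to $T/(1-e^{-T})$ as $n\to\infty$. With $L=\log(1+Ts)\sim Ts$, Steps~\ref{step:couple} and~\ref{step:form} give
\begin{equation*}
 \pi^+(L)\leq(1+o(1))\frac T{1-e^{-T}}\Bigl(\frac{sp_d}2+\frac C{2^d}\Bigr).
\end{equation*}
The right-hand side tends to $0$, so by Lemma~\ref{lem:window},
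\begin{equation*}
 \thu\leq\frac{1+o(1)}{1-e^{-T}}\Bigl(\frac{p_d}2+\frac{Cd^2}{T2^d}\Bigr).
\end{equation*}
The constant $C$ does not depend on $T$, and $p_d\geq cd^22^{-d}$ by Theorem~\ref{thm:stable}. Letting $d\to\infty$ and then $T\to\infty$ proves the upper bound in \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:linear}}\label{sec:linear}
Write $W_k=S_{n+k}-S_n$. If $S_{n+k}<0$, then $U+g_n(W_k)\leq0$, because $g_n$ is odd and nondecreasing. The required implication therefore holds with
\begin{equation*}
 R=\max_{k\leq h}|R_k|+\sum_{j=1}^h|g_n(X_{n+j})-Y_j|,\qquad R_k=g_n(W_k)-\sum_{j=1}^kg_n(X_{n+j}).
\end{equation*}
By \eqref{eq:ES1}, $\E g_n(X_1)^2\leq1/n$. The sum in the definition of $R$ thus has mean at most $h/(n\epsilon)$.

\medskip

We first bound $R_k$ for fixed $1\leq k\leq h$. Apply \eqref{eq:ES2} to $\sgn S_{n+k}$ and its last $k$ variables:
\begin{equation*}
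 \Bigl\|g_n(W_k)-\sum_{j=1}^kg_{n+k-1}(X_{n+j})\Bigr\|_2\leq\frac kn.
\end{equation*}
The variables $g_{n+k-1}(X_{n+j})-g_n(X_{n+j})$ are independent and centered. By \eqref{eq:shift} and Lemma~\ref{lem:flip}(i), each has variance at most $\frac4n\delta(n+1,n+k)\leq\frac2n\sqrt{k/n}$. Consequently, $\|R_k\|_2\leq3(h/n)^{3/4}$.

\medskip

We next pass to the maximum. Let $\mathcal F_k$ be generated by $X_{n+1},\ldots,X_{n+k}$. For $k\leq k'$, inequality \eqref{eq:sup} shows that
\begin{equation*}
 \bigl|\E[R_{k'}\,|\,\mathcal F_k]-R_k\bigr|=|g_{n+k'-k}(W_k)-g_n(W_k)|\leq\sqrt{(k'-k)/n}.
\end{equation*}
Put $\beta=(h/n)^{1/4}$, and cut $\{1,\ldots,h\}$ into at most $2/\beta$ blocks of at most $\lceil\beta h\rceil$ consecutive integers. In each block, apply Doob's $L^2$ inequality to the martingale $\E[R_{k'}\,|\,\mathcal F_k]$, where $k'$ is the last point of the block. Summing the squares over the blocks, we obtain
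\begin{equation*}
 \Bigl\|\max_{k\leq h}|R_k|\Bigr\|_2\leq\sqrt{\beta h/n}+6\sqrt{2/\beta}\,(h/n)^{3/4}\leq C(h/n)^{5/8}.
\end{equation*}
This gives the bound on $\E R$.

\medskip

Finally, we bound $v=(n+1)\E Y_1^2$, which we may assume to be positive. For $j\leq n+1$, let $Y_j'=g_n(X_j)\mathbf 1_{\{|g_n(X_j)|\leq\epsilon\}}$. These are independent copies of $Y_1$. Since $\E[\sgn S_{n+1}\,|\,X_j]=g_n(X_j)$,
\begin{equation*}
 v=\E\Bigl[\sgn S_{n+1}\sum_{j=1}^{n+1}Y'_j\Bigr]\leq\E\Bigl|\sum_{j=1}^{n+1}Y_j'\Bigr|.
\end{equation*}
By the $L^1$ Berry--Esseen theorem \cite[Ch.~4]{CGS}, the Wasserstein distance between the law of this sum and the centered Gaussian law of variance $v$ is at most $Cv^{-1}\sum_j\E|Y_j'|^3\leq C\epsilon$. Hence
\begin{equation*}
 v\leq\sqrt{2v/\pi}+C\epsilon\leq\frac v2+\frac1\pi+C\epsilon.
\end{equation*}
So $v\leq\frac2\pi+2C\epsilon$, and Lemma~\ref{lem:linear} is proved.

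\begin{thebibliography}{99}

\bibitem{AKS} M. Ajtai, J. Koml\'os and E. Szemer\'edi, Deterministic simulation in LOGSPACE, \emph{Proc. 19th ACM STOC} (1987), 132--140.

\bibitem{Al} D. Aldous, \emph{Probability approximations via the Poisson clumping heuristic}, Springer, 1989.

\bibitem{AY} N. Alon and R. Yuster, The 123 theorem and its extensions, \emph{J. Combin. Theory Ser. A} 72 (1995), 322--331.

\bibitem{BB} R. Ba\~nuelos and K. Bogdan, Symmetric stable processes in cones, \emph{Potential Anal.} 21 (2004), 263--288.

\bibitem{BS} R. Ba\~nuelos and R. G. Smits, Brownian motion in cones, \emph{Probab. Theory Related Fields} 108 (1997), 299--319.

\bibitem{BK} E. Ben-Naim and P. L. Krapivsky, First-passage exponents of multiple random walks, arXiv:1009.0239.

\bibitem{Be} J. Bertoin, \emph{L\'evy processes}, Cambridge University Press, 1996.

\bibitem{CGS} L. H. Y. Chen, L. Goldstein and Q.-M. Shao, \emph{Normal approximation by Stein's method}, Springer, 2011.

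\bibitem{DHJT} K. D\k{e}bicki, E. Hashorva, L. Ji and K. Tabi\'s, On the probability of conjunctions of stationary Gaussian processes, arXiv:1312.7129.

\bibitem{DB} R. D. DeBlassie, Exit times from cones in $\R^n$ of Brownian motion, \emph{Probab. Theory Related Fields} 74 (1987), 1--29.

\bibitem{DKS} A. Dembo, A. Kagan and L. A. Shepp, Remarks on the maximum correlation coefficient, \emph{Bernoulli} 7 (2001), 343--350.

\bibitem{DW} D. Denisov and V. Wachtel, Random walks in cones, \emph{Ann. Probab.} 43 (2015), 992--1044.

\bibitem{ES} B. Efron and C. Stein, The jackknife estimate of variance, \emph{Ann. Statist.} 9 (1981), 586--596.

\bibitem{FOT} M. Fukushima, Y. Oshima and M. Takeda, \emph{Dirichlet forms and symmetric Markov processes}, 2nd ed., de Gruyter, 2011.

\bibitem{Ha} T. E. Harris, A lower bound for the critical probability in a certain percolation process, \emph{Proc. Cambridge Philos. Soc.} 56 (1960), 13--20.

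\bibitem{HR} E. Humbert and K. Raschel, On the first hitting time of a high-dimensional orthant, arXiv:2411.17023.

\bibitem{KKMO} S. Khot, G. Kindler, E. Mossel and R. O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, \emph{SIAM J. Comput.} 37 (2007), 319--357.

\bibitem{LP} C. A. Le\'on and F. Perron, Optimal Hoeffding bounds for discrete reversible Markov chains, \emph{Ann. Appl. Probab.} 14 (2004), 958--970.

\bibitem{Pe} Y. Peres, Noise stability of weighted majority, arXiv:math/0412377.

\bibitem{Pi} J. Pickands III, Upcrossing probabilities for stationary Gaussian processes, \emph{Trans. Amer. Math. Soc.} 145 (1969), 51--73.

\bibitem{Pr} C. Profeta, On the supremum of products of symmetric stable processes, arXiv:1805.04040.

\bibitem{SW} R. Siegmund-Schultze and H. von Weizs\"acker, Level crossing probabilities I: One-dimensional random walks and symmetrization, \emph{Adv. Math.} 208 (2007), 672--679.

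\bibitem{SA} E. Sparre Andersen, On the fluctuations of sums of random variables II, \emph{Math. Scand.} 2 (1954), 195--223.

\end{thebibliography}

\end{document}
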